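\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\val}{\mathsf{val}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Stationary Equilibria of Unbalanced Stopping Games:\\ Hardness at Two Nodes and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We consider turn-based stochastic games that stop with probability one and in which all but~$k$ of the decision nodes belong to a single player.
  Zero-sum games of this kind are easy for every fixed~$k$.
  We show that this fails as soon as one outcome is good for both players: computing a stationary Nash equilibrium to a precision given in binary is $\PPAD$-hard even if the second player owns just \emph{two} nodes, each with two outgoing edges.
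  The number two is optimal, since with one node an exact equilibrium can be computed in polynomial time.

  \quad For every fixed~$k$ we also give a fully polynomial approximation scheme.
  It allows any number of players, arbitrary out-degrees and plays of exponential expected length.
  For discounted games with deterministic transitions and fixed~$k$, the run time is even polynomial in the number of bits of precision.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A \emph{turn-based stochastic game} is played by players $0,1,\ldots,q$ on a finite directed graph $G=(V,E)$, in which parallel edges are allowed.
The node set consists of the sets $V_0,\ldots,V_q$ owned by the players, a set of \emph{random nodes} and a set of \emph{sinks}.
The sinks are exactly the nodes without outgoing edges.
At a node of $V_j$, player~$j$ selects the edge along which a token moves on.
At a random node the edge is drawn according to given positive rational probabilities.
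When the token reaches a sink~$z$, each player~$j$ receives a rational payoff $r_j(z)\in[0,1]$, whose expectation that player wants to maximize.
Throughout, games are \emph{stopping}: from every node, and however the players behave, a sink is reached with probability one.

This model contains the stopping simple stochastic games of Condon~\cite{Condon}.
It also contains \emph{$\gamma$-discounted games}, for $0<\gamma<1$.
There the owner of the current state picks an action, which yields a reward in $[0,1]$ for every player and a random next state, and the reward of step $\ell=0,1,\ldots$ has weight $(1-\gamma)\gamma^\ell$.
To obtain a stopping game, make each action a random node that leads with probability $1-\gamma$ to a sink paying its rewards.

A strategy is \emph{stationary} if it uses a fixed probability distribution at each node, and a \emph{profile} consists of one strategy per player.
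A stationary profile is an \emph{$\eps$-equilibrium} if no player can gain more than~$\eps$, from any start node, by changing to another strategy.
For $\eps=0$ we speak of an \emph{equilibrium}.
Equilibria exist by a fixed-point argument that goes back to Fink~\cite{Fink}; without the stopping condition they need not exist~\cite{HansenRaskin}.
With one player, finding an equilibrium is a linear program.
With two players it is hard for Papadimitriou's class $\PPAD$~\cite{Papadimitriou}, already for constant~$\eps$ and $\gamma=1/2$~\cite{DGZ,HansenNie}.

How much control does the second player need before the problem becomes hard?
For parity games this question was raised by Gajarsk{\'y} et al.~\cite{Gajarsky} and by Mnich, R{\"o}glin, and R{\"o}sner~\cite{MRR}.
The latter call a game \emph{unbalanced} if one player owns only a small number~$k$ of the nodes, and they solve such parity games with $p$ priorities in time $(p+k)^{O(\sqrt k)}$ times a polynomial.
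Since then, general parity games have been solved in quasi-polynomial time~\cite{Calude}, and polynomial-time algorithms have been announced; see Comin~\cite{Comin}, who builds on work of OpenAI.
The parameter~$k$ is therefore of most interest for problems that are hard in general, and the equilibrium problem is a basic example.

There are good reasons to expect a polynomial-time algorithm for every fixed~$k$.
In a zero-sum game on $n$ nodes, one can try the at most $n^k$ pure stationary strategies of the small player and solve a linear program for each.
A bimatrix game with a fixed number of rows can be solved by enumerating supports.
We show that the expectation is nevertheless wrong unless $\PPAD$ can be solved in polynomial time, and we determine what remains true.

\subsection{Our Contributions}
\label{sec:ourcontributions}
Let $K=V_1\cup\dots\cup V_q$ and $k=|K|\geq 1$, and let $L$ be the length of the binary encoding of the game.
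Player~$0$ may own any number of nodes, and there may be any number of random nodes.

\begin{theorem}
\label{thm:hard}
  Given a two-player stopping game, a start node and a number $\eps>0$ in binary, it is $\PPAD$-hard to compute a stationary profile in which neither player can gain more than~$\eps$ from the start node.
  This holds even if player~$1$ owns exactly two nodes, every node that is not a sink has out-degree two, all random nodes are fair coins, and there are only three sinks, with payoffs $(1,0)$, $(0,1)$ and $(1,1)$.
\end{theorem}

The hard games are simple stochastic games with one extra sink at which both players win.
Each player just wants to reach one of two sinks, so these are also stochastic games with one parity objective per player.
Player~$1$ has only four pure stationary strategies.

\begin{corollary}
\label{cor:discounted}
  For every fixed rational $\gamma\in(0,1)$, computing an exact equilibrium of a two-player $\gamma$-discounted game is $\PPAD$-complete even if player~$1$ owns two states with two actions each.
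\end{corollary}

Our second result shows that both nodes are needed, whatever their out-degree.

\begin{theorem}
\label{thm:one}
  If player~$1$ owns a single node of a two-player stopping game, then an exact equilibrium with rational probabilities can be computed in time $L^{O(1)}$.
\end{theorem}

Our third result shows that high precision is needed as well.

\begin{theorem}
\label{thm:fptas}
  There is a deterministic algorithm that, for a stopping game with any number of players and for $\eps\in(0,1)$, computes an $\eps$-equilibrium in time $(L/\eps)^{O(k^3)}$.
\end{theorem}

The bound does not involve the expected length of a play, which can be exponential in~$L$.
In particular, it covers discount factors that are exponentially close to~$1$.
Finally, random transitions cannot be avoided in Corollary~\ref{cor:discounted}, in the following sense.

\begin{theorem}
\label{thm:deterministic}
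  For discounted games with any number of players in which every action has a single possible next state, an $\eps$-equilibrium can be computed in time $L^{O(k^3)}\cdot(\log(2/\eps))^{O(1)}$.
\end{theorem}

In Theorems~\ref{thm:fptas} and~\ref{thm:deterministic} the exponent grows with~$k$.
We do not know whether it can be made constant.

\subsection{Detailed Comparison with Previous Work}
The closest hardness results are those of Daskalakis, Golowich, and Zhang~\cite{DGZ}, Jin, Muthukumar, and Sidford~\cite{JMS}, and Hansen and Nie~\cite{HansenNie}.
Hansen and Nie also prove that computing an exact equilibrium of a two-player discounted game is in $\PPAD$, which is the membership part of Corollary~\ref{cor:discounted}.
In all these reductions $k$ grows with the size of the instance.
Theorem~\ref{thm:fptas} shows that this is unavoidable for constant or inverse-polynomial~$\eps$.
Farina et al.~\cite{Farina} restrict the second player in another way: moves are simultaneous, but only one player affects the transitions.
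The $\mathsf{NP}$-hardness results of Ummels and Wojtczak~\cite{UW} concern equilibria with prescribed payoffs, whereas we ask for an arbitrary one.

Our results resemble what is known for bimatrix games $(A,B)$ in which $A+B$ has small rank.
Those have an approximation scheme for every fixed rank~\cite{KT} and an exact polynomial-time algorithm for rank one~\cite{AGMS}, and Mehta~\cite{Mehta} proved $\PPAD$-hardness for rank three.
We reduce from Mehta's two-dimensional fixed-point problem, and we follow her idea of evaluating a circuit by an optimization problem with few parameters.
Our optimization problem has to be a one-player game, which cannot subtract.
We get around this by the familiar device of writing a piecewise linear circuit as a difference of two convex ones~\cite{ZNL}; a related elimination of subtraction is used for Markov decision processes by Balaji et al.~\cite{Balaji}.
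As in~\cite{AGMS}, the exact algorithm starts with a bisection on one parameter.

Three further known ideas enter the approximation scheme.
These are geometric grids for multi-criteria optimization~\cite{PY}, combining strategies through the pointwise maximum of their values~\cite{CGC}, and the insensitivity of values to small \emph{relative} errors in the transitions~\cite{Solan}.
We prove the versions that we need.

\section{Fundamental Properties of Stopping Games}
\label{sec:fundamentals}
Fix a stopping game with $n\leq L$ nodes.
Players in $\{1,\ldots,q\}$ who own no node can be ignored, so $q\leq k$.
For a stationary profile~$\pi$, let $\pi(u,w)$ be the probability of moving from $u$ to $w$, also when $u$ is a random node.
Let $\val_j^\pi(u)$ be the expected payoff of player~$j$ from~$u$.
A stationary strategy is \emph{positional} if it does not randomize.

\begin{lemma}
\label{lem:length}
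  From every node and under every profile, the expected number of moves is at most $H:=4^L$.
\end{lemma}
\begin{proof}
  Number the nodes, beginning with the sinks.
  A player's node may receive the next number once all its out-neighbors are numbered, and a random node once one of them is.
  All nodes get a number, for otherwise the players could keep the token among the remaining nodes forever.
  Mark at each random node an edge to a smaller number.
  The product of the probabilities of all marked edges is at least $2^{-L}$.
  As long as the random nodes use marked edges, the numbers decrease, so no node repeats.
  Hence, after any history, the play ends within $n$ further moves with probability at least $2^{-L}$.
  Its expected length is thus at most $n2^L\leq H$.
\end{proof}

\begin{lemma}
\label{lem:compare}
  Let $\pi$ and $\pi'$ be stationary profiles and let $\delta,\beta\geq0$.
  \begin{itemize}
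    \item[(a)] If $\varphi\colon V\to\mathbb R$ agrees with $r_j$ on the sinks and $\sum_w\pi(u,w)\varphi(w)\geq\varphi(u)-\delta$ at all other nodes~$u$, then $\val_j^\pi\geq\varphi-\delta H$.
    \item[(b)] If $\sum_w|\pi(u,w)-\pi'(u,w)|\leq\beta$ for all~$u$, then $|\val_j^\pi-\val_j^{\pi'}|\leq\beta H$ at every node.
  \end{itemize}
\end{lemma}
\begin{proof}
  For~(a), sum the inequality along the play and use Lemma~\ref{lem:length}.
  For~(b), apply~(a) to $\varphi=\val_j^{\pi'}$, and then exchange $\pi$ and~$\pi'$.
\end{proof}

We use the following standard facts on one-player stopping games with real payoffs~\cite{BT}.
The optimal values are the unique solution of the \emph{optimality equations}: the value is the payoff at a sink, the average over the out-neighbors at a random node, and the maximum over the out-neighbors at a node of the player.
A stationary strategy is optimal from every node if and only if it moves only to out-neighbors of largest optimal value.
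For rational data, the optimal values and an optimal positional strategy can be found in polynomial time by linear programming.

If all other players use stationary strategies, then player~$j$ faces a one-player game.
A strategy that is optimal in it from every node is a \emph{best response}.
Thus it suffices to consider positional deviations, and the facts above give the next lemma.

\begin{lemma}
\label{lem:certificate}
  Let $\pi$ be a stationary profile.
  Suppose that $\varphi$ agrees with $r_j$ on the sinks, that $\varphi(u)=\sum_w\pi(u,w)\varphi(w)$ at all other nodes, and that $\varphi(u)\geq\varphi(w)$ for all edges $(u,w)$ with $u\in V_j$.
  Then $\varphi=\val_j^\pi$, and player~$j$ plays a best response in~$\pi$.
\end{lemma}

For $t\in\mathbb R^K$, let $M(t)$ be the one-player game of player~$0$ in which each node $i\in K$ is turned into a sink with payoff~$t_i$.
It is again stopping.
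Let $f_\tau(u,t)$ be the payoff of a positional strategy~$\tau$ from node~$u$ in $M(t)$, and let $f(u,t)=\max_\tau f_\tau(u,t)$.
The function $f_\tau(u,\cdot)$ is affine.
The coefficients of the $t_i$ are non-negative and sum to at most one, and by Cramer's rule all coefficients have $L^{O(1)}$ bits.

\section{Overview of the Reduction and the Algorithms}
\label{sec:overview}
The other players influence the decisions of player~$0$ only through the vector $t\in[0,1]^K$ of her values at their nodes.
Given~$t$, she plays optimally in $M(t)$.
The others respond to this, and their response must reproduce~$t$.
So an equilibrium is essentially a fixed point in dimension~$k$.

In Sect.~\ref{sec:hardness} we show that the choice of player~$0$ at a single node of $M(t)$ can be the sign of an arbitrary piecewise linear circuit in~$t$.
Each node of player~$1$ reads one such choice and pushes one coordinate of $t$ up or down.
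This suffices to encode a two-dimensional fixed-point problem.
In dimension one a fixed point can be located by bisection, which is the basis of Sect.~\ref{sec:one}.

For the approximation scheme, a uniform grid for $t$ is too large, because an additive error can be incurred up to $H$ times.
In Sect.~\ref{sec:list} we instead round the \emph{gaps} between the coordinates of~$t$ to a geometric scale.
This gives a short list of strategies for player~$0$.
In Sect.~\ref{sec:algorithm} we combine them into a stationary strategy that depends continuously on~$t$, and we show that errors proportional to the gaps do not accumulate.
The resulting fixed-point problem has few pieces and few variables, and we solve it in Sect.~\ref{sec:runtime}.

\section{Hardness for Two Nodes}
\label{sec:hardness}
A \emph{linear circuit} is built from inputs and rational constants by addition, maximum, and multiplication by rational constants.

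\begin{theorem}[Mehta~\cite{Mehta}]
\label{thm:mehta}
  Given a linear circuit that computes a map $F\colon[0,1]^2\to[0,1]^2$, it is $\PPAD$-hard to find a point $x$ with $F(x)=x$.
\end{theorem}

It is well known that a very good approximate solution is enough~\cite{EY}.

\begin{lemma}
\label{lem:round}
  From the circuit for $F$ one can compute in polynomial time a rational $\alpha>0$ such that every rational $x\in[0,1]^2$ with $\|F(x)-x\|_\infty\leq\alpha$ yields a fixed point of~$F$ in polynomial time.
\end{lemma}
\begin{proof}
  Select at each maximum gate an argument that is largest at~$x$.
  The points of the square at which all selected arguments are largest form a polygon, and $F$ is affine on it.
  Minimizing $\|F(y)-y\|_\infty$ over this polygon is a linear program whose size is bounded by a fixed polynomial in the size of the circuit.
  So its optimum is zero or exceeds a bound $\alpha$ with polynomially many bits that does not depend on the selection.
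  The point $x$ excludes the second case.
\end{proof}

\subsection{Evaluating a Circuit with One Player}
Let $z_0$, $z_1$ and $z_{01}$ be sinks with payoffs $(1,0)$, $(0,1)$ and $(1,1)$.
Fix an integer $c\geq2$ and put $\theta=2^{-c}\leq1/4$.
We write $\avg(u,w)$ for a new fair coin with edges to $u$ and~$w$.
For a sink~$z$, the \emph{lottery} $[u\,|\,z]$ is the first node of a chain of $c$ new fair coins that leads to~$u$ with probability~$\theta$ and to~$z$ otherwise.

\begin{lemma}
\label{lem:circuit}
  Given a linear circuit for a function $g\colon\mathbb R^2\to\mathbb R$, one can construct in polynomial time a rational $\kappa>0$ and an acyclic game of player~$0$ with sinks $s_1,s_2,z_0,z_1$ and two distinguished nodes $A$ and $B$, such that the following holds.
  If $s_1$ and $s_2$ pay $t_1$ and $t_2$, then the optimal values~$\varphi$ satisfy
  \[
    \varphi(A)-\varphi(B)=\kappa\cdot g(t_1,t_2)\enspace.
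  \]
  All random nodes are fair coins, and every node of player~$0$ offers a choice between two lotteries.
\end{lemma}
\begin{proof}
  We first simplify the circuit.
  Give the inputs the number~$0$, and number the constants and gates $1,\ldots,m$ in topological order, with the output last.
  Let $D$ be the product of all denominators.
  Then $D^j$ times the value of gate~$j$ can be obtained from the scaled values of earlier gates by addition, maximum, and multiplication by integers of polynomial length.
  Such multiplications, and integer constants, can be expressed by repeated doubling, addition and subtraction.
  So $D^mg$ has a circuit of polynomial size with inputs $t_1,t_2,1$ and gates $+$, $-$ and $\max$.
  By inserting gates $\max(a,a)$ we arrange it in layers, such that the inputs form layer~$0$ and each gate reads only from the preceding layer.

  For every input or gate $a$ in layer~$\ell$ we define nodes $a^+$ and $a^-$ with
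  \begin{equation}
  \label{eq:rail}
    \varphi(a^+)-\varphi(a^-)=(\theta/2)^\ell\cdot a(t_1,t_2)\enspace.
  \end{equation}
  For the input $t_i$ we take the pair $(s_i,z_1)$, and for the input~$1$ the pair $(z_0,z_1)$.
  Abbreviate $\langle u,w\rangle=[\avg(u,w)\,|\,z_1]$.
  This node has value $(\theta/2)(\varphi(u)+\varphi(w))$.
  \begin{itemize}
    \item For $e=a+b$, let $e^+=\langle a^+,b^+\rangle$ and $e^-=\langle a^-,b^-\rangle$.
    \item For $e=a-b$, let $e^+=\langle a^+,b^-\rangle$ and $e^-=\langle a^-,b^+\rangle$.
    \item For $e=\max(a,b)$, let $e^+$ be a node of player~$0$ with edges to $\langle a^+,b^-\rangle$ and $\langle a^-,b^+\rangle$, and let $e^-=\langle a^-,b^-\rangle$.
  \end{itemize}
  In the first two cases \eqref{eq:rail} is immediate.
  In the third, $\varphi(e^+)-\varphi(e^-)$ is $\theta/2$ times the larger of $\varphi(a^+)-\varphi(a^-)$ and $\varphi(b^+)-\varphi(b^-)$, as required.
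  If the output gate lies in layer~$\ell$, we take its two nodes as $A$ and $B$ and put $\kappa=D^m(\theta/2)^\ell$.
\end{proof}

\subsection{Closing the Loop}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
  Let $F$ be as in Theorem~\ref{thm:mehta} and $\alpha$ as in Lemma~\ref{lem:round}.
  For $t\in\mathbb R^2$ define $x(t)\in[0,1]^2$ by
  \[
    x_i(t)=\min\{1,\max\{0,\,4t_i-3/2\}\}\enspace.
  \]
  Thus $x_i(t)=0$ if $t_i\leq3/8$, and $x_i(t)=1$ if $t_i\geq5/8$.
  For $i=1,2$, apply Lemma~\ref{lem:circuit} to $g_i(t)=F_i(x(t))-x_i(t)$, using the same nodes $s_1,s_2,z_0,z_1$ both times.
  This gives $A_i$, $B_i$ and $\kappa_i$.
  We complete the game as follows, for $i=1,2$.
  \begin{itemize}
    \item A new node $o_i$ of player~$0$ has edges to $Y_i=[A_i\,|\,z_{01}]$ and $N_i=[B_i\,|\,z_0]$.
    \item The node $s_i$ is given to player~$1$, with edges to $\mathit{Up}_i=[o_i\,|\,z_{01}]$ and $\mathit{Down}_i=[\avg(z_0,z_1)\,|\,z_1]$.
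  \end{itemize}
  The start node is $\avg(\avg(s_1,s_2),\avg(o_1,o_2))$.
  Every cycle passes through $s_1$ or $s_2$ and therefore through a lottery, so the game is stopping.
  It has the form claimed in the theorem.
  Let $\kappa=\min\{\kappa_1,\kappa_2\}$ and
  \[
    \eps=\theta\cdot\min\{\kappa\alpha/32,\ 1/256\}\enspace.
  \]

  Let $\pi$ be a rational stationary profile in which neither player can gain more than $\eps$ from the start node.
  Let $\varphi$ and $\psi$ be the optimal values of players $0$ and~$1$ against the opponent's strategy in~$\pi$.
  Put $t_i=\varphi(s_i)$ and $x=x(t)$; both can be computed in polynomial time.
  As $\varphi$ solves the optimality equations of $M(t)$, Lemma~\ref{lem:circuit} applies to it.
  The sinks $z_{01}$ and $z_0$ pay the same to player~$0$, and $z_{01}$ and $z_1$ pay the same to player~$1$.
  Hence
  \begin{equation}
  \label{eq:gaps}
    \varphi(Y_i)-\varphi(N_i)=\theta\kappa_i\,(F_i(x)-x_i),\qquad
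    \psi(\mathit{Up}_i)-\psi(\mathit{Down}_i)=\theta\,(\psi(o_i)-1/2)\enspace.
  \end{equation}
  Since all values lie in $[0,1]$ and $\theta\leq1/4$, we also have
  \begin{equation}
  \label{eq:signals}
    \psi(Y_i),\ \varphi(\mathit{Up}_i)\geq3/4,\qquad \psi(N_i),\ \varphi(\mathit{Down}_i)\leq1/4\enspace.
  \end{equation}

  The function $\varphi-\val_0^\pi$ is non-negative, and its average over $s_1,s_2,o_1,o_2$ is at most~$\eps$.
  So
  \[
    \varphi(o_i)-\sum_w\pi(o_i,w)\varphi(w)\leq\varphi(o_i)-\val_0^\pi(o_i)\leq4\eps\enspace.
  \]
  Consequently, if the $\varphi$-values of $Y_i$ and $N_i$ differ by $d>0$, then player~$0$ picks the worse one with probability at most $4\eps/d$.
  The same holds for player~$1$ at $s_i$, with $\psi$ in place of~$\varphi$.

  Suppose that $F_i(x)-x_i>\alpha$.
  By~\eqref{eq:gaps} we get $\pi(o_i,N_i)\leq4\eps/(\theta\kappa\alpha)\leq1/8$, and by~\eqref{eq:signals} we get $\psi(o_i)\geq\frac78\cdot\frac34>\frac58$.
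  Using~\eqref{eq:gaps} again, $\pi(s_i,\mathit{Down}_i)\leq32\eps/\theta\leq1/8$.
  So $t_i\geq\frac78\cdot\frac34>\frac58$ by~\eqref{eq:signals}.
  But then $x_i=1\geq F_i(x)$, a contradiction.

  Suppose that $F_i(x)-x_i<-\alpha$.
  In the same way $\pi(o_i,Y_i)\leq1/8$, so $\psi(o_i)\leq\frac18+\frac78\cdot\frac14<\frac38$.
  Then $\pi(s_i,\mathit{Up}_i)\leq1/8$ and $t_i<3/8$.
  This gives $x_i=0\leq F_i(x)$, again a contradiction.

  Therefore $\|F(x)-x\|_\infty\leq\alpha$, and Lemma~\ref{lem:round} produces a fixed point of~$F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discounted}]
  Membership in $\PPAD$ is proved in~\cite{HansenNie}.
  For hardness, use the game above with $\theta\leq\min\{\gamma,1/4\}$.
  The states of the discounted game are the nodes of the two players and the three sinks.
  A sink becomes a state of player~$0$ with a single action, which stays there and has the payoffs of the sink as rewards.

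  Every move of a player in the stopping game enters a lottery $[u\,|\,z]$.
  The corresponding action has the payoffs of~$z$ as rewards.
  With probability $1-\theta/\gamma$ its next state is~$z$.
  With probability $\theta/\gamma$ it is the first state met by a play that starts at~$u$.
  This distribution can be computed in polynomial time because the random nodes induce an acyclic graph.
  In the value of the action, the payoff of $z$ has weight $(1-\gamma)+\gamma(1-\theta/\gamma)=1-\theta$, and the value of~$u$ has weight~$\theta$.
  So every stationary profile has the same payoffs in both games, and an equilibrium of the discounted game is one of the stopping game.
\end{proof}

\section{An Exact Algorithm for One Node}
\label{sec:one}
Let $s$ be the only node of player~$1$, so that $t$ is a number.
An out-neighbor $a$ of $s$ is a \emph{reply} to a stationary strategy $\tau$ of player~$0$ if moving to $a$ is a best response to~$\tau$.

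\begin{lemma}
\label{lem:tworeplies}
  Let $\tau$ be a stationary strategy that is optimal in $M(t)$ and has replies $a$ and $b$, possibly equal, with $f(b,t)\leq t\leq f(a,t)$.
  Then $\tau$ and a suitable mixture of $a$ and $b$ form an equilibrium.
  The mixture is rational if $t$ is.
\end{lemma}
\begin{proof}
  Choose the mixture so that the average of $f(\cdot,t)$ equals $t=f(s,t)$.
  A mixture of replies is a best response of player~$1$.
  For player~$0$, apply Lemma~\ref{lem:certificate} to $\varphi=f(\cdot,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
  We find rational $t$ and $\tau$ as in Lemma~\ref{lem:tworeplies} in three steps.

  \emph{Step 1: finding $t$.}
  For a given $t\in[0,1]$ we can compute an optimal positional strategy in $M(t)$ and a reply~$a$ to it, and compare $f(a,t)$ with~$t$.
  We always have $f(a,0)\geq0$ and $f(a,1)\leq1$.
  So bisection maintains numbers $t^-<t^+$ and optimal positional strategies $\tau^\pm$ of $M(t^\pm)$ with replies $a^\pm$, such that $f(a^-,t^-)\geq t^-$ and $f(a^+,t^+)\leq t^+$.
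  Let
  \begin{align*}
    I^-&=\{t\in[0,1]\mid\tau^-\text{ is optimal in }M(t)\text{ and }f_{\tau^-}(a^-,t)\geq t\},\\
    I^+&=\{t\in[0,1]\mid\tau^+\text{ is optimal in }M(t)\text{ and }f_{\tau^+}(a^+,t)\leq t\}\enspace.
  \end{align*}
  A positional strategy $\tau$ is optimal in $M(t)$ if and only if $f_\tau(u,t)\geq f_\tau(w,t)$ for all edges $(u,w)$ with $u\in V_0$.
  Hence $I^\pm$ is a closed interval containing $t^\pm$, and it can be computed in polynomial time.
  The denominators of its endpoints are at most some $Q=2^{L^{O(1)}}$ that does not depend on the number of bisection steps.
  We stop when $t^+-t^-<Q^{-2}$.
  If the intervals were disjoint, then $\max I^-$ and $\min I^+$ would be distinct fractions in $[t^-,t^+]$ with denominators at most~$Q$, which is impossible.
  From now on, let $t$ be an endpoint of $I^-\cap I^+$.

  \emph{Step 2: isolating one node of player~$0$.}
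  Let $X^-$ and $X^+$ be the sets of out-neighbors $a$ of $s$ with $f(a,t)\geq t$ and $f(a,t)\leq t$, respectively.
  Change $\tau^-$ into $\tau^+$ one node at a time.
  Every intermediate strategy moves only to out-neighbors of largest value $f(\cdot,t)$, so it is optimal in $M(t)$.
  Let $\tau''$ be the first strategy in the sequence with a reply in $X^+$; it exists because $a^+\in X^+$.
  If $\tau''=\tau^-$, we are done by Lemma~\ref{lem:tworeplies}, because $a^-\in X^-$.
  Otherwise its predecessor $\tau'$ has a reply in~$X^-$.
  The two strategies differ at a single node~$u$, where they move to $w'$ and $w''$, respectively.

  \emph{Step 3: mixing at $u$.}
  Consider the one-player game of player~$1$ in which $u$ is a sink with payoff~$y$ and player~$0$ follows $\tau'$ at her other nodes.
  Let $h(\cdot,y)$ be its optimal values.
  Let $y'$ and $y''$ be the optimal values of player~$1$ at $u$ against $\tau'$ and $\tau''$ in the original game.
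  By uniqueness of solutions to the optimality equations, $h(\cdot,y')$ and $h(\cdot,y'')$ are his optimal values against these two strategies.
  In particular, $h(w',y')=y'$ and $h(w'',y'')=y''$.

  For an out-neighbor $a$ of~$s$, let $J_a$ be the set of all $y$ in the closed segment between $y'$ and $y''$ for which moving to $a$ is optimal in this one-player game.
  As in Step~1, $J_a$ is a possibly empty closed interval with rational endpoints that can be computed in polynomial time.
  The closed sets $\bigcup_{a\in X^-}J_a$ and $\bigcup_{b\in X^+}J_b$ cover the segment, and they contain $y'$ and $y''$, respectively.
  So they meet, and by trying all pairs we find $a\in X^-$, $b\in X^+$ and a rational $y\in J_a\cap J_b$.

  For every node~$w$, the function $h(w,\cdot)$ is a maximum of affine functions with slopes in $[0,1]$.
  So $h(w,y)-y$ is non-increasing in~$y$.
  It vanishes at $y'$ for $w=w'$ and at $y''$ for $w=w''$.
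  As our $y$ lies between $y'$ and~$y''$, it also lies between $h(w',y)$ and $h(w'',y)$.
  Let $\tau$ agree with $\tau'$ except at~$u$, where it mixes $w'$ and $w''$ so that the average of $h(\cdot,y)$ is~$y$.
  Then $h(\cdot,y)$ solves the optimality equations of player~$1$ against~$\tau$, so both $a$ and $b$ are replies to~$\tau$.
  Moreover, $\tau$ is optimal in $M(t)$.
  Lemma~\ref{lem:tworeplies} completes the proof.
\end{proof}

\section{Finding a Short List of Strategies}
\label{sec:list}
We return to arbitrary $k$ and~$q$.
Let $T=K\cup\{\bot,\top\}$, and extend every $t\in[0,1]^K$ by $t_\bot=0$ and $t_\top=1$.
For a positional strategy $\tau$ of player~$0$ and a node~$u$, define a distribution $\mu_\tau(u,\cdot)$ on $T$ as follows.
Start at $u$ and play according to $\tau$ until the token is in $K$ or at a sink, which may be the case immediately.
If it is at $i\in K$, output~$i$.
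If it is at a sink~$z$, output $\top$ with probability $r_0(z)$ and $\bot$ otherwise.
Then
\[
  f_\tau(u,t)=\sum_{x\in T}\mu_\tau(u,x)\,t_x\enspace.
\]
We use the same formula to define $f_\tau(u,y)$ for all $y\in\mathbb R^T$.
This is the payoff in a one-player game in which $i\in K$ pays $y_i$ and a sink $z$ pays $r_0(z)y_\top+(1-r_0(z))y_\bot$.
Hence some positional strategy $\tau_y$ maximizes $f_\tau(u,y)$ for all $u$ at once.
It remains optimal if a constant is added to all coordinates of~$y$.

For a non-empty list $\cS$ of positional strategies of player~$0$, put
\[
  U(u,t)=\max_{\tau\in\cS}f_\tau(u,t)\enspace.
\]
We call $\cS$ \emph{$(\eta,\delta)$-sufficient} if
\begin{equation}
\label{eq:sufficient}
  U(u,t)\ \geq\ \sum_{x\in T}\mu_\sigma(u,x)\,\bigl(t_x-\eta\,|t_x-t_i|\bigr)-\delta
\end{equation}
holds for all $t\in[0,1]^K$, all $i\in K$, all nodes $u$ and all positional strategies $\sigma$ of player~$0$.

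\begin{lemma}
\label{lem:list}
  For rational $\eta,\delta\in(0,1/2)$ there is an $(\eta,\delta)$-sufficient list of size at most $N=(k\eta^{-1}\log(k/\delta))^{O(k)}$.
  It can be computed in time polynomial in $N$, $L$ and the encoding lengths of $\eta$ and~$\delta$.
\end{lemma}
\begin{proof}
  Let $\delta_0=\delta/(k+1)$, let $J$ be least with $\delta_0(1+\eta)^J\geq1$, and let
  \[
    \Gamma=\{0\}\cup\{\delta_0(1+\eta)^j\mid 0\leq j\leq J\}\enspace.
  \]
  Every $d\in[0,1]$ can be rounded up, and also down, to an element of $\Gamma$ with error at most $\eta d+\delta_0$.
  Consider the vectors $y\in\mathbb R^T$ with smallest coordinate $0$ whose consecutive differences, after sorting, lie in~$\Gamma$.
  There are at most $(k+2)!\,|\Gamma|^{k+1}$ of them.
  Let $\cS$ contain $\tau_y$ for each such~$y$.

  Fix $t$ and~$i$, and sort $T$ by the coordinates of~$t$.
  Round the consecutive differences after $i$ down to $\Gamma$, and those before $i$ up.
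  Let $y$ be the vector with these rounded differences and with $y_i=t_i$.
  Summing the errors between $i$ and $x$ gives
  \[
    t_x-\eta\,|t_x-t_i|-\delta\ \leq\ y_x\ \leq\ t_x\qquad\text{for all }x\in T\enspace.
  \]
  Up to an additive constant, $y$ is one of the vectors above, so some $\tau\in\cS$ is optimal for~$y$.
  Now $U(u,t)\geq f_\tau(u,t)\geq f_\tau(u,y)\geq f_\sigma(u,y)$, which implies~\eqref{eq:sufficient}.
\end{proof}

With deterministic transitions no rounding is needed.

\begin{lemma}
\label{lem:listdet}
  For a discounted game in which every action has a single possible next state, a $(0,0)$-sufficient list can be computed in time $L^{O(k)}$.
\end{lemma}
\begin{proof}
  A positional strategy and a node $u$ that is not a sink determine a sequence of states.
  If this sequence first meets $K$ at~$i$ after $\ell$ actions, then $\ell\leq n$ and the payoff in $M(t)$ is $b+\gamma^\ell t_i$ for a constant~$b$.
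  If it never meets~$K$, the payoff does not depend on~$t$.
  For each $(i,\ell)$, the largest $b$ over all walks of this kind is found by dynamic programming.
  The best payoff without meeting $K$ is found by solving a one-player game on the states from which $K$ can be avoided forever.
  All these payoffs can be achieved by player~$0$.
  Thus $f(u,\cdot)$ is the maximum of at most $k(n+1)+1$ affine functions, which we can compute in polynomial time; at a sink it is constant.

  Collect these functions for all~$u$, and form the arrangement of the hyperplanes in $\mathbb R^K$ on which two of them agree.
  It has $L^{O(k)}$ faces, which can be listed with a rational point in each in time $L^{O(k)}$.
  Within a face, the sign of $f(u,t)-f(w,t)$ is constant for all $u$ and~$w$.
  So a positional strategy that is optimal at one point of a face is optimal on the whole face.
  Taking one such strategy per face gives $U=f$.
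\end{proof}

\section{The Approximation Algorithm}
\label{sec:algorithm}
Fix $\delta>0$, $0\leq\eta\leq1/(10k)$ and an $(\eta,\delta)$-sufficient list~$\cS$.
For $t\in[0,1]^K$, $u\in V_0$ and $\tau\in\cS$, define the weight
\[
  \omega_\tau(u,t)=\max\{0,\ f_\tau(u,t)-U(u,t)+\delta\}\enspace.
\]
At each node the weights sum to at least~$\delta$.
Let $\tau^t$ be the stationary strategy that, at~$u$, draws $\tau\in\cS$ with probability proportional to $\omega_\tau(u,t)$ and makes the move of~$\tau$.
It depends continuously on~$t$.

Let $p=(p(i,\cdot))_{i\in K}$ denote stationary strategies of the players $1,\ldots,q$.
We call the pair $(t,p)$ \emph{consistent} if
\begin{itemize}
  \item[(C1)] $t_i=\sum_a p(i,a)\,U(a,t)$ for every $i\in K$, and
  \item[(C2)] each of the players $1,\ldots,q$ plays a best response in the profile $(\tau^t,p)$.
\end{itemize}

\begin{lemma}
\label{lem:exists}
  There is a consistent pair in which every $p(i,\cdot)$ is supported on at most $k+2$ nodes.
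\end{lemma}
\begin{proof}
  Map $(t,p)$ to the set of all $(t',p')$ with the following two properties.
  First, $t'_i=\sum_ap(i,a)U(a,t)$; this number lies in $[0,1]$.
  Second, for $j\geq1$ and $i\in V_j$, the distribution $p'(i,\cdot)$ is supported on the out-neighbors of $i$ that maximize $\val_j^{(\tau^t,p)}$.
  Payoffs are continuous in the profile by Lemma~\ref{lem:compare}(b).
  So this correspondence has a closed graph and non-empty convex values, and by Kakutani's theorem it has a fixed point $(t,p)$.
  The fixed point satisfies (C1), and it satisfies (C2) by Lemma~\ref{lem:certificate}.

  Let $\pi=(\tau^t,p)$.
  By Carath{\'e}odory's theorem, each $p(i,\cdot)$ can be replaced by a distribution on at most $q+2\leq k+2$ out-neighbors that has the same average of the vectors $(U(a,t),\val_1^\pi(a),\ldots,\val_q^\pi(a))$.
  This preserves (C1).
  It preserves (C2) by Lemma~\ref{lem:certificate}, applied to the old functions $\val_j^\pi$.
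\end{proof}

The next lemma is the heart of the analysis.
Its point is that $\eta$ is not multiplied by~$H$.

\begin{lemma}
\label{lem:regret}
  If $(t,p)$ is consistent, then $\pi=(\tau^t,p)$ is a $(5k\eta+4\delta H)$-equilibrium.
\end{lemma}
\begin{proof}
  By (C2) we only need to consider player~$0$.

  \emph{Her payoff under $\pi$.}
  We apply Lemma~\ref{lem:compare}(a) to $U(\cdot,t)$, which agrees with $r_0$ on the sinks.
  At $i\in K$ we have $U(i,t)=t_i$, so the hypothesis holds by (C1).
  At a random node~$u$, a strategy $\tau\in\cS$ that attains the maximum gives
  $U(u,t)=\sum_w\pi(u,w)f_\tau(w,t)\leq\sum_w\pi(u,w)U(w,t)$.
  If $u\in V_0$ and $\pi(u,w)>0$, then some $\tau\in\cS$ of positive weight moves to~$w$, and $U(w,t)\geq f_\tau(w,t)=f_\tau(u,t)>U(u,t)-\delta$.
  Therefore
  \begin{equation}
  \label{eq:lower}
    \val_0^\pi(u)\geq U(u,t)-\delta H\qquad\text{for all }u\enspace.
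  \end{equation}

  \emph{Her payoff after a deviation.}
  Let $\sigma$ be a positional strategy and $v=\val_0^{(\sigma,p)}$.
  Consider the Markov chain on $T$ in which $\bot$ and $\top$ are absorbing and
  \[
    \nu(i,x)=\sum_ap(i,a)\,\mu_\sigma(a,x)\qquad\text{for }i\in K\enspace.
  \]
  It records the visits of the play to~$K$.
  So it is absorbed after at most $H$ steps in expectation, and from $i$ it ends in $\top$ with probability $v(i)$.
  Average~\eqref{eq:sufficient} over $u=a$ with the weights $p(i,a)$ and use (C1).
  This gives
  \begin{equation}
  \label{eq:drift}
    \sum_x\nu(i,x)\,\bigl(t_x-t_i-\eta\,|t_x-t_i|\bigr)\leq\delta\qquad\text{for all }i\in K\enspace.
  \end{equation}

  We absorb the term with $\eta$ by a slightly concave change of scale.
  Let $\rho=(1+\eta)/(1-\eta)\leq1+3\eta$.
  As $k\eta\leq1/10$, we have $\rho^k\leq1+4k\eta$ and $\rho^k/(1-\eta)\leq2$.
  For $y\in[0,1]$ define
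  \[
    m(y)=|\{j\in K\mid t_j>y\}|\qquad\text{and}\qquad g(y)=\int_0^y\rho^{m(s)}\,ds\enspace.
  \]
  Then $y\leq g(y)\leq y+4k\eta$ and $g(0)=0$.
  Fix $i\in K$ and let $c_i=\rho^{m(t_i)}$.
  The slope of $g$ is at most $c_i$ to the right of~$t_i$ and at least $\rho c_i$ to the left of~$t_i$.
  In both cases,
  \[
    g(y)-g(t_i)\ \leq\ \frac{c_i}{1-\eta}\,\bigl(y-t_i-\eta\,|y-t_i|\bigr)\enspace.
  \]
  Together with~\eqref{eq:drift}, this yields $\sum_x\nu(i,x)g(t_x)\leq g(t_i)+2\delta$.
  We sum this along the chain until absorption.
  Since $g(t_\top)\geq1$ and $g(t_\bot)=0$, we obtain
  \[
    v(i)\leq g(t_i)+2\delta H\leq t_i+4k\eta+2\delta H\qquad\text{for all }i\in K\enspace.
  \]
  For an arbitrary node $u$ we have $v(u)=\mu_\sigma(u,\top)+\sum_{i\in K}\mu_\sigma(u,i)v(i)$.
  Using~\eqref{eq:sufficient} once more,
  \[
    v(u)\leq f_\sigma(u,t)+4k\eta+2\delta H\leq U(u,t)+\eta+\delta+4k\eta+2\delta H\enspace.
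  \]
  Subtracting~\eqref{eq:lower} proves the lemma.
\end{proof}

The algorithm searches for a consistent pair with small supports.
Its search step is specified in Lemma~\ref{lem:search}.

\begin{algorithm}[H]
 \caption{$\textbf{approx-equilibrium}(G,\eps)$}
 \begin{algorithmic}[1]
   \Require A stopping game $G$ and $\eps\in(0,1)$ such that $1/\eps$ is an integer.
   \Ensure An $\eps$-equilibrium of $G$ with rational probabilities.
   \State $\eta\leftarrow\eps/(20k)$; $\delta\leftarrow\eps/(16H)$; $\beta\leftarrow\eps/(4H)$
   \State Compute an $(\eta,\delta)$-sufficient list $\cS$.
   \State Partition $[0,1]^K$ into polyhedral cells on which all $U(u,\cdot)$ and $\omega_\tau(u,\cdot)$ are affine.
   \For{each cell and each choice of supports of size at most $k+2$ at the nodes of $K$}
     \If{the corresponding polynomial system has a solution $(t,p)$}
       \State \Return a rational profile within $\ell_1$-distance $\beta$ of $(\tau^t,p)$ at every node
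     \EndIf
   \EndFor
 \end{algorithmic}
\end{algorithm}

\section{Analysis of the Run Time}
\label{sec:runtime}
We need the following result of Renegar~\cite{Renegar}; see also~\cite{BPR}.
Consider a system of $s$ polynomial equations and weak or strict inequalities in $\ell$ real variables, of degree at most $d\geq2$ and with integer coefficients of at most $B$ bits, whose solutions all lie in $[0,1]^\ell$.
In time $(sd)^{O(\ell)}(B+b)^{O(1)}$ one can decide whether it has a solution and, if so, compute a rational point within distance $2^{-b}$ of one.

\begin{lemma}
\label{lem:search}
  Let $N=|\cS|$, and let $\delta,\beta\in(0,1)$ be rationals with at most $b$ bits.
  In time $(LN)^{O(k^2)}b^{O(1)}$ one can compute a rational stationary profile that, for some consistent pair $(t,p)$, has $\ell_1$-distance at most $\beta$ from $(\tau^t,p)$ at every node.
\end{lemma}
\begin{proof}
  Consider those of the equations $f_\tau(u,t)=f_{\tau'}(u,t)$ and $f_\tau(u,t)=f_{\tau'}(u,t)-\delta$, for $u\in V$ and $\tau,\tau'\in\cS$, that define hyperplanes in $\mathbb R^K$.
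  Their arrangement has $(nN)^{O(k)}$ faces, which can be listed in time $(LN)^{O(k)}b^{O(1)}$.
  The \emph{cells} are the intersections of the faces with $[0,1]^K$.
  On a cell, each $U(u,\cdot)$ and each $\omega_\tau(u,\cdot)$ is a known affine function.

  Fix a cell and, for each $i\in K$, a set $S_i$ of at most $k+2$ out-neighbors.
  There are $n^{O(k^2)}$ choices of these sets.
  Our variables are the $t_i$ and the $p(i,a)$ with $a\in S_i$, so there are $O(k^2)$ of them.
  The payoffs $v=\val_j^{(\tau^t,p)}$ are the unique solution of a linear system with one equation per node.
  We write the equation of $u\in V_0$ as
  \[
    \sum_{\tau\in\cS}\omega_\tau(u,t)\,\bigl(v(u)-v(\tau(u))\bigr)=0\enspace,
  \]
  where $\tau(u)$ is the out-neighbor chosen by~$\tau$.
  Then all coefficients of the system are affine in the variables.
  By Cramer's rule, $\val_j^{(\tau^t,p)}(u)=P_{j,u}/P$ for polynomials of degree at most~$n$.
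  Because the game is stopping, $P$ is non-zero whenever $t$ is in the cell and the $p(i,\cdot)$ are distributions.
  The polynomials can be computed by interpolation in time $(LN)^{O(k^2)}b^{O(1)}$.

  We impose the following conditions: $t$ lies in the cell; each $p(i,\cdot)$ is a distribution on $S_i$; (C1) holds; and
  \[
    (P_{j,a}-P_{j,w})\,P\geq0\qquad\text{for all }j\geq1,\ i\in V_j,\ a\in S_i\text{ and }(i,w)\in E\enspace.
  \]
  These are $O(nN^2+n^2)$ polynomial conditions of degree $O(n)$.
  By Lemma~\ref{lem:certificate}, every solution is a consistent pair.
  By Lemma~\ref{lem:exists}, some cell and some sets $S_i$ admit a solution.

  With Renegar's algorithm we find a rational point within distance $\zeta=\beta\delta/(4N(k+2))$ of a solution $(t,p)$.
  We clip its coordinates to $[0,1]$ and normalize the distributions, which gives $(\tilde t,\tilde p)$.
  For non-zero non-negative vectors $a$ and $a'$, the normalized vectors have $\ell_1$-distance at most $2\|a-a'\|_1/\|a\|_1$.
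  So $\tilde p(i,\cdot)$ is within $2(k+2)\zeta\leq\beta$ of $p(i,\cdot)$.
  Each weight $\omega_\tau(u,\cdot)$ changes by at most $2\zeta$ between $t$ and~$\tilde t$, and the weights sum to at least~$\delta$.
  So $\tau^{\tilde t}$ is within $4N\zeta/\delta\leq\beta$ of $\tau^t$ at every node.
  We return $(\tau^{\tilde t},\tilde p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
  After decreasing $\eps$ by a factor of at most two, we may assume that $1/\eps$ is an integer.
  Run $\textbf{approx-equilibrium}(G,\eps)$.
  Its parameters satisfy $5k\eta+4\delta H=\eps/2$, so by Lemma~\ref{lem:regret} the profile of a consistent pair is an $(\eps/2)$-equilibrium.
  By Lemma~\ref{lem:compare}(b), passing to the returned profile changes the payoff of each player, and the payoff of each positional deviation, by at most $\beta H=\eps/4$.
  The output is therefore an $\eps$-equilibrium.

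  The numbers $\delta$ and $\beta$ have $O(L+\log(1/\eps))$ bits, and $k\leq L$.
  So Lemma~\ref{lem:list} gives a list of size $(L/\eps)^{O(k)}$, and the run time is $(L/\eps)^{O(k^3)}$ by Lemma~\ref{lem:search}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deterministic}]
  Run the same algorithm with the list of Lemma~\ref{lem:listdet}.
  This list is $(\eta,\delta)$-sufficient for all $\eta,\delta\geq0$, and its size $L^{O(k)}$ does not depend on~$\eps$.
  Correctness follows as before, and Lemma~\ref{lem:search} bounds the run time by $L^{O(k^3)}(\log(2/\eps))^{O(1)}$.
\end{proof}

\end{document}
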